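\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Global module recovery for group-regularized factorization of bidimensionally linked matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

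\begin{document}
\maketitle

\begin{abstract}\noindent
GL-BIDIFAC+ finds low-rank modules in a grid of linked matrices by placing group lasso penalties on both factors of a matrix factorization. Its existing guarantee covers one convex update and assumes that the other factor is already known to high accuracy. We prove exact recovery for the nonconvex estimator itself. If the true factors are nearly orthogonal within groups and the penalty level lies in a suitable range, every global minimizer has the correct modules and module ranks, however much the rank is overspecified. We also give a spectral initialization after which every iterate of the alternating algorithm has the correct modules. For a fixed grid and Gaussian factors, both results allow a rank proportional to the dimension, where the earlier coherence condition allows only its square root. The required signal strength is then of minimax order. An example shows that within-group near-orthogonality cannot be replaced by the assumption of the one-step theory.

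\medskip\noindent\textit{Keywords}: exact support recovery; group lasso; joint diagonalization; linked matrices; nonconvex optimization.
\end{abstract}

\section{Introduction}

Multi-omics data on several cohorts form a grid of matrices that share features in one direction and subjects in the other. A source of variation may involve only some platforms and some cohorts, and the analyst wants to know which. Building on JIVE \citep{lock13}, \citet{park20} and \citet{lock22} describe such a grid as a sum of low-rank \emph{modules}, each confined to a sub-grid. There are exponentially many sub-grids. To avoid enumerating them, \citet{pm26} introduced GL-BIDIFAC+, which fits one product $UV^\top$ with group lasso penalties and reads the modules from the zeros of the factors.

Their main theoretical result, Proposition 4, concerns a single update of $U$. It leaves two gaps. First, it presupposes a factor that is close, column by column, to a true group-sparse $V$. A singular value decomposition (SVD) estimates only the span of $V$, so this hypothesis contains much of the problem. Second, the permitted error in that factor and the permitted correlation between its columns both shrink like $1/r$, where $r$ is the total rank. We therefore ask:
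\begin{enumerate}
\item[Q1.] Do the global minimizers of the objective have the correct modules?
\item[Q2.] Can the alternating algorithm find these modules from the data alone?
\item[Q3.] How weak can the signal be, and how large the rank?
\end{enumerate}
Propositions \ref{p:global} and \ref{p:alg} answer Q1 and Q2 affirmatively under near-orthogonality within groups. Propositions \ref{p:gauss} and \ref{p:limits} address Q3 and show that a within-group condition is needed. The proofs rest on a global growth inequality for the nonconvex penalty whose constants need not depend on the rank.

Section \ref{s:setup} gives the model and Section \ref{s:related} reviews earlier guarantees. Section \ref{s:method} describes the estimator and the initialization, Section \ref{s:theory} states the results, and Section \ref{s:disc} discusses their limits. All proofs are in the supplementary materials.

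\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. We use $\sigma_k(A)$ for singular values, $A^+$ for the pseudo-inverse, and $|A|=(A^\top A)^{1/2}$. Adjoints and orthogonality for matrices refer to $\ip AB=\tr A^\top B$.

\section{Setup}\label{s:setup}

We observe $Y=S+E\in\mathbb R^{m\times n}$. The rows form $p$ groups of sizes $m_i$, and the columns form $q$ groups of sizes $n_j$. For factors $U,V$ with $d$ columns, write
\[
\Theta=\binom UV,\qquad \pi(\Theta)=UV^\top .
\]
The rows of $\Theta$ fall into groups $g\in[p+q]$, the first $p$ of which belong to $U$. Let $\Theta_g$ be the block in group $g$ and $\theta_{gl}$ its $l$th column. On the two sides we also write $U_i,u_{il}$ and $V_j,v_{jl}$. The \emph{support} of $\Theta$ is $\{(g,l):\theta_{gl}\ne0\}$.

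The signal is $S=\pi(\Theta_*)$, where $\Theta_*$ has $r\ge1$ columns. Column $l$ is active on $\mathcal A_l=\{i:u^*_{il}\neq0\}$ and $\mathcal B_l=\{j:v^*_{jl}\ne0\}$. Columns with the same pair $(\mathcal A_l,\mathcal B_l)$ form a module, and their number is its rank. Let $K$ be the number of modules. The factorization is not unique, so we define success as follows.

\begin{defin}
$\Theta$ \emph{recovers the modules with accuracy $\eta$} if, after deleting zero columns and permuting the rest, it has the support of $\Theta_*$, and $\|\Theta-\Theta_\dagger\|\le\eta$ for some $\Theta_\dagger$ with that support and $\pi(\Theta_\dagger)=S$.
\end{defin}

\section{Related methods}\label{s:related}

\subsection{GL-BIDIFAC+}

With complete data and unit weights, the objective of \citet{pm26} is
\begin{equation}\label{e:pm}
\frac1{2mn}\|Y-UV^\top\|_F^2+\lambda_U\sum_{i,l}\|u_{il}\|+\lambda_V\sum_{j,l}\|v_{jl}\|.
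\end{equation}
Their Proposition 4 takes independent $\sigma$-subgaussian noise and a fixed $\widetilde V$ whose columns have norms of a common order $v$ and satisfy
\begin{equation}\label{e:coh}
\max_{l\ne l'}|\tilde v_l^\top\tilde v_{l'}|\le\frac{\alpha}{r}\min_l\|\tilde v_l\|^2,\qquad \alpha<1/2 .
\end{equation}
Let $c_\beta$ and $C_\beta$ be the smallest and largest nonzero $\|u^*_{il}\|$. The update of $U$ given $\widetilde V$ then has the right support with high probability if
\[
v\max\Big\{\sigma\big(\max_i\sqrt{m_i}+\sqrt{\log(pd)}\big),\ rC_\beta\max_{l\le r}\|\tilde v_l-v^*_l\|\Big\}\lesssim mn\lambda_U\lesssim c_\beta v^2 .
\]
The result also allows weights that favor the true support. It does not describe the minimizers of \eqref{e:pm} or show how to obtain $\widetilde V$.

\subsection{Other guarantees}

\citet{lock22} give conditions under which their convex decomposition is unique. For matrices linked in one direction, \citet{serg24} and \citet{song26} analyze spectral estimators of a shared subspace, the latter obtaining minimax rates for two views. These estimators allow non-orthogonal individual subspaces, but they do not select modules on a grid.

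For $p=q=1$, the penalty in \eqref{e:pm} is a factored Schatten-$1/2$ penalty \citep{fan19}, and \citet{chen26} prove column orthogonality and error bounds at suitable critical points of such objectives. For nuclear norm penalties, \citet{mcrae26} and \citet{zhang26} give sharp guarantees with overspecified rank. None of these penalties distinguishes groups of rows. For $\ell_1$ dictionary learning, \citet{grib10} study when the true factorization is a local minimum. We know of no earlier result on the group support of the global minimizers of \eqref{e:pm}.

\section{Proposed method}\label{s:method}

\subsection{Overview}

We leave the estimator unchanged. Multiplying \eqref{e:pm} by $mn$ and rescaling $(U,V)$ to $(sU,V/s)$ gives
\begin{equation}\label{e:F}
F(\Theta)=\tfrac12\|Y-\pi(\Theta)\|_F^2+\lambda\cR(\Theta),\qquad \cR(\Theta)=\sum_{g,l}\|\theta_{gl}\|,
\end{equation}
with $\lambda=mn\sqrt{\lambda_U\lambda_V}>0$. We work with \eqref{e:F} throughout.

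\subsection{Initialization}

The starting point matters, since $\Theta=0$ is always a local minimizer. \citet{pm26} rotate the SVD by varimax and leave the analysis of that step open. Algorithm \ref{alg} uses a different rotation, which approximately diagonalizes all the within-group Gram matrices. We compute it from one random linear combination, as in the randomized joint diagonalization of \citet{he24}. The alternating updates are those of GL-BIDIFAC+.

\begin{algorithm}[h]
\caption{GL-BIDIFAC+ with a joint diagonalization start}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Initialization}
\State Let $U_Y\Sigma_YV_Y^\top$ be the part of the SVD of $Y$ with singular values above $\tau$. Set $\Xi=\binom{U_Y}{V_Y}\Sigma_Y^{1/2}$.
\State Draw independent $\xi_g\sim\mathrm{Unif}[0,1]$. Let $Q_\xi$ be an orthogonal eigenvector matrix of $\sum_g\xi_g\Xi_g^\top\Xi_g$.
\State Obtain $\Theta^{(0)}$ from $\Xi Q_\xi$ by rescaling each column to $(s_lu_l,v_l/s_l)$ so that its two halves have equal penalties.
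\Statex \textbf{Estimation}
\For{$t=1,2,\dots$}
\State $V^{(t)}=\argmin_VF(U^{(t-1)},V)$, then $U^{(t)}=\argmin_UF(U,V^{(t)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{s:theory}

\begin{assumption}\label{a}
There are $c>0$, $L\ge1$, $\delta\in[0,1)$ and \emph{profiles} $a_l=(a_{gl})_g\in[0,\infty)^{p+q}$, $l\in[r]$, with the following properties.
\begin{enumerate}
\item \textit{Signal strength.} $a_{gl}=0$ if $\theta^*_{gl}=0$, and $a_{gl}\ge c$ otherwise. For each $l$,
\[
0<\sum_{g\le p}a_{gl}=\sum_{g>p}a_{gl}\le Lc .
\]
\item \textit{Within-group near-orthogonality.} For each $g$, the Gram matrix of the vectors $\theta^*_{gl}/a_{gl}$ with $a_{gl}>0$ is within $\delta$ of the identity in spectral norm.
\end{enumerate}
\end{assumption}

One may take $a_{gl}=\|\theta^*_{gl}\|$, after rescaling each column so that the two sums agree. Part 2 then concerns correlation matrices. It implies that the nonzero columns of $U_*$, or of $V_*$, restricted to any union of groups are linearly independent. The rank additivity condition of \citet[Proposition 1]{pm26} therefore holds, and the modules and their ranks are identified.

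Let $K_0$ be the number of distinct profiles, and put
\[
\gamma=\min\Big\{1,\ \min_{a_l\ne a_{l'}}\|a_l-a_{l'}\|/c\Big\},\qquad \chi=\min\{r,\ K_0/\gamma\}.
\]
No separation of profiles is assumed, since $\chi\le r$ always. If the columns of each module share a profile, then $\chi=K$ whatever the ranks. Below, $C_0$ is a sufficiently large universal constant.

\begin{proposition}[Global module recovery]\label{p:global}
Let Assumption \ref{a} hold and put $\epsilon=\{(p+q)L\chi\}^{-C_0}$. Suppose that
\begin{equation}\label{e:range}
\delta\le\epsilon,\qquad c\|E\|/\epsilon\le\lambda\le\epsilon c^3 .
\end{equation}
Then for every $d\ge r$, every global minimizer of \eqref{e:F} recovers the modules with accuracy $\lambda/(\epsilon c^2)$.
\end{proposition}

The statement is deterministic, involves no preliminary estimate, and does not deteriorate with $d$. For independent centered $\sigma$-subgaussian noise,
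\begin{equation}\label{e:noise}
\|E\|\lesssim\sigma(\sqrt m+\sqrt n)\quad\text{with probability at least }1-2e^{-(m+n)}
\end{equation}
\citep[Theorem 4.4.5]{ver18}. For fixed $p,q,L,\chi$, the range \eqref{e:range} is thus nonempty once $c^2\gtrsim\sigma(\sqrt m+\sqrt n)$. The one-step result, applied to both updates, needs the same order even when the other factor is known exactly.

\begin{proposition}[Recovery at every iteration]\label{p:alg}
Let Assumption \ref{a} hold, let $\nu\in(0,1)$, and put $\epsilon=\{(p+q)LK_0/(\gamma\nu)\}^{-C_0}$. Suppose that
\[
c(\|E\|+c^2\delta)/\epsilon\le\lambda\le\epsilon c^3,\qquad \|E\|\le\tau\le c^2/2 .
\]
Then, with probability at least $1-\nu$ over $\xi$, every iterate $\Theta^{(t)}$, $t\ge1$, of Algorithm \ref{alg} recovers the modules with accuracy $\lambda/(\epsilon c^2)$.
\end{proposition}

In particular, two spectral decompositions and two convex problems suffice to find all modules. We next specialize to the Gaussian factor model used in the simulations of \citet{pm26}.

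\begin{proposition}[Rank proportional to the dimension]\label{p:gauss}
Let all group sizes lie in $[M,bM]$. Let $S=sUV^\top$, where $U$ and $V$ have independent $N(0,1)$ entries on arbitrary prescribed module supports, and let $E$ have independent centered $\sigma$-subgaussian entries. There is $C_1=C_1(p,q,b,\nu)$ such that, if
\[
r\le M/C_1\qquad\text{and}\qquad s\ge C_1\sigma/\sqrt M,
\]
then with probability at least $1-C_1e^{-M/C_1}$ the hypotheses of Propositions \ref{p:global} and \ref{p:alg} hold, with $c^2\asymp sM$ and suitable nonrandom $\lambda$ and $\tau$.
\end{proposition}

Two overlapping Gaussian columns have correlation of order $M^{-1/2}$, so condition \eqref{e:coh} at the generating factors requires $r\lesssim\sqrt M$. The last result shows that the signal strength and the within-group condition cannot be dispensed with.

\begin{proposition}[Limits of recovery]\label{p:limits}
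\leavevmode
\begin{enumerate}
\item Let $p=q=2$, let all groups have size $M$, and let $E$ have independent $N(0,\sigma^2)$ entries. Every procedure misidentifies the modules with probability at least $0.45$ for some signal satisfying Assumption \ref{a} with $r\le2$, $L=1$, $\delta=0$ and $c^2=\sigma\sqrt M/2$.
\item For every $L>7$ there is a signal with $p=4$, $q=1$, $r=2$ that satisfies Assumption \ref{a} with $\delta\le7/L$ and has the following properties. Both $U_*$ and $V_*$ have orthogonal columns of equal norm. Yet for $E=0$, any $d\ge2$ and all sufficiently small $\lambda$, no global minimizer of \eqref{e:F} has the correct modules.
\end{enumerate}
\end{proposition}

In part 2, condition \eqref{e:coh} holds with $\alpha=0$ on both sides. The assumptions of the one-step theory therefore do not make the estimator correct, and the tolerance for $\delta$ in Proposition \ref{p:global} must decay at least like $1/L$.

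\section{Discussion}\label{s:disc}

We have shown that GL-BIDIFAC+ recovers modules (i) at every global minimizer, (ii) at every iterate from a computable start, and (iii) for a fixed grid with Gaussian factors, at the optimal order of signal strength and with rank proportional to the dimension.

The results have limits. We have not computed $C_0$, so the theory gives the order of a valid penalty and no usable numerical value. The dependence on the number of groups is polynomial, whereas it is logarithmic for a single update. For this reason, and because of the within-group condition, Proposition \ref{p:global} does not formally contain the one-step result. We treat complete data and unit weights, which is the pilot stage of the adaptive procedure of \citet{pm26}. Finally, Proposition \ref{p:alg} shows that the iterates have the same modules as the global minimizers. It does not show that they converge to one.

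\newpage
\begin{center}{\LARGE\textbf{Supplementary materials}}\end{center}
\appendix

\section{Technical proofs}

\subsection{Preliminaries}

Dividing $\Theta,Y,\lambda$ by $c,c^2,c^3$, we assume $c=1$. The letter $C$ denotes a number at most $\{(p+q)L\chi\}^k$, where the absolute constant $k$ may change from line to line but does not depend on $C_0$. A quantity is \emph{small} if it is at most $1/C$ for a suitable $C$. We choose $C_0$ last, so that $C\epsilon^a$ is small for each fixed exponent $a>0$ that occurs. We write $O(x)$ for a matrix of spectral norm at most $Cx$, or for a linear map whose norm induced by spectral norms is at most $Cx$.

A pair $(g,l)$ is \emph{active} if $\theta^*_{gl}\ne0$. Let $\cS$ be the space of $(m+n)\times r$ matrices that vanish on inactive pairs. We pad with zero columns when needed, and pairs with $l>r$ are inactive. The orthogonal projection onto a subspace $\mathcal X$ is $P_{\mathcal X}$.

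\paragraph{Reference factorizations}
A \emph{reference} is a matrix $\Theta_0$ with blocks $Z_gA_g$. Here $A_g=\diag(a_{gl})_l$ for profiles satisfying Assumption \ref{a}.1, and $Z_g$ has orthonormal active columns $z_{gl}$ and zero inactive columns. Columns with equal profiles form a \emph{class}. Every reference we use has at most $\chi$ classes. Taking polar factors in Assumption \ref{a}.2 gives a reference with $\Theta_*-\Theta_0=O(\delta)$.

Stack the $Z_g$ as $Z=\binom{Z_U}{Z_V}$, and put $S_0=\pi(\Theta_0)$ and $D=Z_U^\top U_0=Z_V^\top V_0$. The matrices $D$, $U_0^\top U_0$ and $V_0^\top V_0$ are diagonal with entries in $[1,C]$. We often use the condition
\begin{equation}\label{e:rho}
\max\{\|\Theta_*-\Theta_0\|,\ \lambda,\ \|E\|/\lambda\}\le\rho,\qquad\rho\text{ small}.
\end{equation}
It holds initially with $\rho=C\epsilon$. We may replace $\Theta_*$ by $\Theta_*Q$ for any orthogonal $Q$ that is block diagonal over modules.

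\paragraph{Linear maps}
The derivative of $\pi$ is $\cD_\Theta H=H_UV^\top+UH_V^\top$. Let $J_\Theta$ be its restriction to $\cS$. Write $\cD_0=\cD_{\Theta_0}$, $J=J_{\Theta_0}$ and $\cL=J^*J$. Let $P_0=P_{\ker J}$ and $P_1=P_\cS-P_0$. The changes of basis that preserve $\cS$ are described by the unital algebra
\[
\mathfrak g=\{X\in\mathbb R^{r\times r}:X_{kl}=0\text{ unless }\mathcal A_k\subseteq\mathcal A_l\text{ and }\mathcal B_l\subseteq\mathcal B_k\}.
\]
For $\Theta\in\cS$, define $B_\Theta:\mathfrak g\to\cS$ by $B_\Theta X=\binom{UX}{-VX^\top}$, so that $J_\Theta B_\Theta=0$. Put $B_0=B_{\Theta_0}$, and note that $\|B_0X\|_F\ge\|X\|_F$. Let $\mathfrak k\subset\mathfrak g$ consist of the skew matrices that are block diagonal over classes, and put $\cT_0=B_0\mathfrak k=\{\Theta_0\Omega:\Omega\in\mathfrak k\}$.

Lemmas \ref{l:struct} and \ref{l:J} show that $\ker J=B_0\mathfrak g$ and that $\cL^+$, $B_0^+$ and the projections onto these subspaces are $O(1)$. We use this without further comment. In particular, $\cK_\Theta=B_\Theta B_0^+$ and its adjoint both equal $P_0+O(\|\Theta-\Theta_0\|)$.

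\paragraph{Dual certificates}
Define
\[
R_0=Z_UV_0^++(U_0^+)^\top Z_V^\top-(U_0^+)^\top DV_0^+,\qquad R_1=Z_UD^{-1}Z_V^\top .
\]
Direct multiplication gives $\cD_0^*R_0=\cD_0^*R_1=Z$. Since $R_0$ lies in the range of $J$, we have $R_0=J\cL^+Z$. For $H$ with $d\ge r$ columns, put
\[
\Delta(H)=\pi(\Theta_0+H)-S_0,\qquad \Lambda(H)=\cR(\Theta_0+H)-\cR(\Theta_0)-\ip{R_0}{\Delta(H)} .
\]
Let $\mu(H)$ be the sum of $\|h_{gl}\|$ over inactive pairs. Let $\beta_\Theta(H)$ be the sum of $b(\theta_{gl},h_{gl})$ over active pairs, where $b(x,h)=\|x+h\|-\|x\|-x^\top h/\|x\|\ge0$. As $\Delta(H)=\cD_0H+\pi(H)$ and $\|\pi(H)\|_*\le\|H\|_F^2$,
\begin{equation}\label{e:kink}
\Lambda(H)=\beta_{\Theta_0}(H)+\mu(H)-\ip{R_0}{\pi(H)}\ge\mu(H)-C\|H\|_F^2 .
\end{equation}

\paragraph{Gradients}
Let $\Theta=\Theta_0+H\in\cS$ with $\|H\|$ small. The gradient $\nabla\cR(\Theta)$ of $\cR|_\cS$ normalizes each active $\theta_{gl}$. Thus it multiplies the active columns of $\Theta_g$ by the inverse square root of the diagonal of their Gram matrix. Taking the diagonal does not increase the spectral norm, so $\nabla\cR$ has first and second derivatives bounded by $C$ in spectral norm. Define
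\[
R(\Theta)=\frac{Y-\pi(\Theta)}\lambda,\qquad G(\Theta)=\nabla\cR(\Theta)-J_\Theta^*R(\Theta),\qquad \Phi(H)=\nabla\cR(\Theta)-J_\Theta^*R_0 .
\]
Then $\lambda G$ is the gradient of $F|_\cS$, and $\Phi$ is the gradient of $\Lambda|_\cS$. Let $\cH$ be the Hessian of $\Lambda|_\cS$ at zero. Since $J_\Theta\cK_\Theta=0$ and $\Phi(0)=0$,
\begin{equation}\label{e:gauge}
\cK_\Theta^*G(\Theta)=\cK_\Theta^*\Phi(H),\qquad \Phi(H)=\cH H+O(\|H\|^2).
\end{equation}

\subsection{Proof of Proposition \ref{p:global}}

As in the primal-dual witness method \citep{wain09}, we construct a point with the true support and compare it with the estimator. Here the witness depends on the minimizer under consideration, and a growth inequality takes the place of convexity.

\paragraph{Step 1: a priori bounds}
Let the number of columns be free. Columns with $u_lv_l^\top=0$ can be deleted. If $\sum_l\alpha_lu_lv_l^\top=0$ nontrivially, multiply column $l$ by $\sqrt{1+t\alpha_l}$. The product is unchanged. The penalty is concave and nonnegative on the interval of admissible $t$, so it is minimal at a finite endpoint, where a column vanishes. Hence $mn$ columns suffice, and by coercivity $F$ has a minimizer over all $d$.

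It is enough to treat an arbitrary such minimizer $\hT$. Indeed, once it has $r$ nonzero columns, the minimum value is the same for every $d\ge r$, and every minimizer for such a $d$ is a minimizer over all $d$.

Let $(s,x,y)$ be a leading singular triple of $Y-\pi(\hT)$. Appending the column $\sqrt s\binom xy$ lowers the loss by $s^2/2$ and costs at most $C\lambda\sqrt s$. So $s\le C\lambda^{2/3}$, and $\|\pi(\hT)\|\le C$.

Next let $x$ be a unit vector supported on column group $j$ with $\|\widehat V^\top x\|=\|\widehat V_j\|$. Replace $\widehat V$ by $(I-xx^\top)\widehat V$ and append the column $\binom{\pi(\hT)x}{x}$. The product is unchanged, and the new column adds at most $C$ to $\cR$. The old columns lose at least
\[
\sum_{l:\hat v_{jl}\ne0}\frac{(x^\top\hat v_l)^2}{2\|\hat v_{jl}\|}\ge\frac{\|\widehat V_j\|}2 .
\]
So $\|\widehat V_j\|\le C$. The same argument applies to $\widehat U_i$. Therefore
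\begin{equation}\label{e:apriori}
\hT=O(1),\qquad \pi(\hT)-S_0=O(\epsilon^{2/3}).
\end{equation}

\paragraph{Step 2: comparison with a witness}
Steps 3 and 4 produce, after permuting the columns of $\hT$, a reference satisfying \eqref{e:rho} with $\rho\le C\epsilon^{1/4}$ and a point $\Theta_1=\Theta_0+e\in\cS$. With $H=\hT-\Theta_1$, they satisfy
\begin{gather}
e=O(\rho),\qquad G(\Theta_1)=O(\rho),\qquad\ip{G(\Theta_1)}H=0,\label{e:w1}\\
\Lambda(H)\ge C^{-1}\{\|H\|_F^2+\mu(H)\}-C\|\Delta(H)\|_F^2 .\label{e:w2}
\end{gather}
We show that these force $H=0$. By Lemma \ref{l:res}, $R:=R(\Theta_1)=R_0+O(\rho)$. Put $\Delta_1=\pi(\hT)-\pi(\Theta_1)=\Delta(H)+\cD_eH$. Expanding $F$ and using the last identity in \eqref{e:w1},
\[
F(\hT)-F(\Theta_1)=\tfrac12\|\Delta_1\|_F^2+\lambda\big\{\beta_{\Theta_1}(H)+\mu(H)-\ip{\cD_{\Theta_1}^*R}{H-P_\cS H}-\ip R{\pi(H)}\big\}.
\]
We compare the braces with \eqref{e:kink}. Since $\cD_{\Theta_1}^*R=Z+O(\rho)$ and $Z\in\cS$, the third term is at most $C\rho\mu(H)$ in absolute value. Replacing $R$ by $R_0$ in the fourth term costs at most $C\rho\|H\|_F^2$. For the first term, if $\|x\|\ge1$ and $\|x-y\|\le1/4$, then
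\[
|b(x,h)-b(y,h)|\le C\|x-y\|\|h\|^2 .
\]
For $\|h\|\le1/4$ this follows from the bounded third derivative of the norm away from zero. For $\|h\|>1/4$ it follows from the direct bound $2\|x-y\|(1+\|h\|)$.

The braces are thus at least $\Lambda(H)-C\rho\{\|H\|_F^2+\mu(H)\}$. Also $\|\Delta(H)\|_F^2\le2\|\Delta_1\|_F^2+C\rho^2\|H\|_F^2$. By \eqref{e:w2},
\[
0\ge F(\hT)-F(\Theta_1)\ge(\tfrac12-C\lambda)\|\Delta_1\|_F^2+C^{-1}\lambda\|H\|_F^2 .
\]
Hence $\hT=\Theta_1\in\cS$. Its active vectors have norm at least $1-C\rho>0$, and Lemma \ref{l:res} supplies $\Theta_\dagger$ within $C\lambda\le\lambda/\epsilon$.

\paragraph{Step 3: the witness when $\chi=K_0/\gamma$}
Let $\cO$ be the set of $r\times d$ matrices obtained from orthogonal matrices, block diagonal over classes, by adding zero columns and permuting columns. Choose $Q\in\cO$ minimizing $\|\hT-\Theta_0Q\|_F$. After permuting $\hT$ and rotating $\Theta_0,Z,\Theta_*$ within classes, we may assume $Q=[I,0]$. Then $\hT-\Theta_0\perp\cT_0$. Lemma \ref{l:wit}, with $\cT=\cT_0$, $e_0=0$ and $\rho=C\epsilon$, gives $e\perp\cT_0$ satisfying \eqref{e:w1}.

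We claim that for every $Q\in\cO$, the matrix $x=\Theta_0Q-\Theta_0$ satisfies
\begin{equation}\label{e:prox}
|\ip ex|\le\tfrac14\|x\|_F^2 .
\end{equation}
Let $Q_1$ be the first $r$ columns of $Q$. Then $\ip ex=\ip{\Theta_0^\top e}{Q_1-I}$ and $\|Q_1-I\|_F\le\|x\|_F$. Write $Q_1=Q_2+Q_3$, where $Q_2$ is the part that is block diagonal over classes. Every column of $Q_1$ is zero or a unit vector within one class. So each nonzero column of $Q_3$ contributes $2$ to $\|Q_1-I\|_F^2$, and $\|Q_3\|_*\le\|x\|_F^2$. The skew part of $Q_2$ lies in $\mathfrak k$ and is orthogonal to $\Theta_0^\top e$. Finally, $I-(Q_2+Q_2^\top)/2$ is positive semidefinite with trace $\sum_l\{1-(Q_1)_{ll}\}\le\|Q_1-I\|_F^2$. Since $\Theta_0^\top e=O(\epsilon)$, \eqref{e:prox} follows.

The choice of reference gives $\|H+e-x\|_F\ge\|H+e\|_F$. With \eqref{e:prox}, this yields $\ip Hx\le\frac34\|x\|_F^2$. Hence $\|x\|_F\le4\|H-x\|_F$, and $\|H\|_F\le5\|H-x\|_F$. Lemma \ref{l:growth} applies to $\Theta_0+H=\hT-e$ by \eqref{e:apriori}, and gives $\Lambda(H)\ge C^{-1}\|H\|_F^2-C\|\Delta(H)\|_F^2$. Adding a small multiple of \eqref{e:kink} proves \eqref{e:w2}.

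\paragraph{Step 4: the witness when $\chi=r$}
Now $r\le C$. By \eqref{e:apriori}, $\|\pi(\hT)\|_*\le C\cR(\hT)$. The inequality $F(\hT)\le F(\Theta_*)$ therefore gives
\[
\tfrac12\|\pi(\hT)-S\|_F^2+\lambda\cR(\hT)\le\lambda\cR(\Theta_*)+\|E\|\,\|\pi(\hT)-S\|_*\le\lambda\{\cR(\Theta_0)+C\epsilon+C\epsilon\cR(\hT)\}.
\]
So $\cR(\hT)\le\cR(\Theta_0)+C\epsilon$ and $\|\pi(\hT)-S_0\|_F^2\le C\epsilon$. Apply Lemma \ref{l:stab} with the modules as cells, noting that $\zeta\le C\epsilon^{1/2}$. After permuting $\hT$, we obtain an orthogonal $Q$, block diagonal over modules, with $\hT=\Theta_0Q+O(\epsilon^{1/4})$. Moreover, each $Q^\top A_gQ$ is within $C\epsilon^{1/4}$ of its own diagonal $\bar A_g$.

The profiles in the $\bar A_g$ are convex combinations of profiles from one module, so the blocks $Z_gQ\bar A_g$ form a reference. Rename it $\Theta_0$, and replace $\Theta_*$ by $\Theta_*Q$. Then \eqref{e:rho} holds with $\rho=C\epsilon^{1/4}$, and $\hT-\Theta_0=O(\rho)$. Lemma \ref{l:wit}, with $\cT=\ker J$ and $e_0=P_0(\hT-\Theta_0)$, gives \eqref{e:w1}, together with $P_0H=0$ and $H=O(\rho)$.

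Put $H'=H-P_\cS H$, so that $\|H'\|_F^2\le C\rho\mu(H)$. By Lemma \ref{l:J},
\[
\|P_\cS H\|_F\le C\|JP_\cS H\|_F\le C\{\|\Delta(H)\|_F+\|H'\|_F+\rho\|H\|_F\}.
\]
Hence $\|H\|_F^2\le C\|\Delta(H)\|_F^2+C\rho\mu(H)$. With \eqref{e:kink}, this proves \eqref{e:w2}. \qed

\subsection{Proof of Proposition \ref{p:alg}}

In this proof take $\chi=K_0/(\gamma\nu)$ in the convention for $C$. Put $\eta=\epsilon\lambda$, so that $Y-S_0=O(\eta)$.

\paragraph{Step 1: initialization}
We use the theorem of \citet{dk70} in the following form. Suppose a cluster of consecutive eigenvalues of a symmetric matrix is separated from the rest by $w$, and the matrix is perturbed by $x\le w/4$ in spectral norm. Then orthonormal bases of the two invariant subspaces agree, up to rotation, within a constant times $x/w$.

Since $\sigma_r(S)\ge1-\delta$, exactly $r$ singular values of $Y$ exceed $\tau$. Let $\Xi_0$ be $\Theta_0$ with each column rescaled to $(s_lu_l,v_l/s_l)$ so that its halves have equal Euclidean norms. This is the output of line 1 for an SVD of $S_0$. Apply Davis--Kahan to the top $r$ eigenvectors of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. The stacked singular vectors agree with those of $S_0$ up to an orthogonal $Q_0$ and an error $O(\eta)$. Hence $\Sigma_Y=U_Y^\top YV_Y$ agrees with its counterpart up to conjugation by $Q_0$ and an error $O(\eta)$. The square root is Lipschitz on matrices $\succeq I/2$, so $\Xi=\Xi_0Q_0+O(\eta)$. Therefore
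\[
\sum_g\xi_g\Xi_g^\top\Xi_g=Q_0^\top\diag(\xi^\top b_l)_l\,Q_0+O(\eta),
\]
where $b_l$ lists the squared group norms of column $l$ of $\Xi_0$.

The nonzero entries of $b_l$ lie in $[1/C,C]$. For a fixed support, $a_l$ is a $C$-Lipschitz function of $b_l$, obtained by taking square roots and rebalancing. So $\|b_l-b_{l'}\|_\infty\ge1/C$ for different classes. Also $\mathbb P\{|\xi^\top(b_l-b_{l'})|\le x\}\le2x/\|b_l-b_{l'}\|_\infty$. With probability at least $1-\nu$, the $K_0$ class values $\xi^\top b_l$ are therefore $1/C$ apart.

Davis--Kahan for each class gives $Q_0Q_\xi=Q+O(\eta)$, where $Q$ is orthogonal and block diagonal over classes up to a column permutation. The scale factors in line 3 are $C$-Lipschitz functions of the columns. After permuting, and rotating $\Theta_0,Z,\Theta_*$ within classes, we have $\Theta^{(0)}=\Theta_0+O(\eta)$.

\paragraph{Step 2: one sweep on the true support}
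We first follow updates restricted to $\cS$. Put $\rho=\epsilon^{1/2}$ and $\bar\rho=\rho^{3/4}$. For $\Theta=\Theta_0+H\in\cS$ with $H=O(\bar\rho)$, the derivative of $\lambda G$ is $\cL+O(\bar\rho)$, and
\begin{equation}\label{e:lin}
\lambda G(\Theta)=\cL H+O(\bar\rho^2).
\end{equation}
Let $P_U,P_V$ project onto the two halves of $\cS$, and put $\cL_U=P_U\cL P_U$ and $\cL_V=P_V\cL P_V$. Then $\cL_U+\cL_V\succeq I$. Write $G=G(\Theta)$. The map $s\mapsto s-\cL_V^+G(\Theta+\lambda s)$ is a contraction of $\{s=P_Vs:\|s\|\le2\|\cL_V^+G\|\}$. So $P_VG(\Theta+\lambda s)=0$ has a solution $s=-\cL_V^+G+O(\bar\rho\|G\|)$. The $U$-update is the same.

Put $\cW=(\cL_U+\cL_V+P_U\cL P_V)^{-1}$ and $\cM=I-\cL\cW$. The restricted iterates $\Theta_0+H^t$, with $G^t=G(\Theta_0+H^t)$, obey
\begin{equation}\label{e:sweep}
H^{t+1}=H^t-\lambda\{\cW G^t+O(\bar\rho\|G^t\|)\},\qquad G^{t+1}=\cM G^t+O(\bar\rho\|G^t\|)
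\end{equation}
as long as $\|H^t\|\le\bar\rho$.

We have $\cW^{-1}+(\cW^{-1})^*=\cL+\cL_U+\cL_V$. Hence $\cW=O(1)$, and for $s=\cW\cL x$ we get the classical Gauss--Seidel identity
\[
\ip{x-s}{\cL(x-s)}=\ip x{\cL x}-\ip s{(\cL_U+\cL_V)s}\le(1-1/C)\ip x{\cL x}.
\]
As $\cM\cL x=\cL(x-s)$, Lemma \ref{l:struct} gives $\cM^tP_1=O(\vartheta_0^t)$ with $\vartheta_0=1-1/C$.

Moreover $\ip{B_0X'}{\cW^{-1}B_0X}=\ip{U_0X'V_0^\top}{U_0XV_0^\top}$. So $\cV=(P_0\cW^{-1}P_0)^+$ is self-adjoint, with spectrum in $[1/C,C]$ on $\ker J$. Put $\Pi=\cW^{-1}\cV$. Then $P_0\Pi=P_0$, $\Pi P_0=\Pi$ and $\Pi\cM=\cM\Pi=\Pi$.

\paragraph{Step 3: all sweeps}
Suppose that
\begin{equation}\label{e:start}
\|H^0\|\le\rho,\qquad\|G^0-\alpha Z\|\le\rho,\qquad\alpha\in\{0,1\}.
\end{equation}
Let $t_*=\lceil\rho^{-1/4}/\lambda\rceil$, and consider times $t\le t_*$ up to which $\|H^t\|\le\bar\rho$. Put $N^t=(I-\Pi)G^t$, which lies in the range of $P_1$. By \eqref{e:gauge}, $P_0G^t=P_0\cH H^t+O(\bar\rho^2+\bar\rho\|G^t\|)$. Hence
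\begin{equation}\label{e:fast}
G^t=N^t+\Pi\cH H^t+O(\bar\rho^2+\bar\rho\|N^t\|),\qquad N^{t+1}=\cM N^t+O(\bar\rho^2+\bar\rho\|N^t\|).
\end{equation}
On the range of $P_1$, the map $\cM$ contracts the equivalent norm $\sup_{k\ge0}\vartheta_0^{-k}\|\cM^kN\|$ by the factor $\vartheta_0$. Also $N^0=\alpha Z+O(\rho)$, because $Z=J^*R_0$. With $\vartheta=(1+\vartheta_0)/2$, it follows that
\begin{equation}\label{e:G}
N^t=O(\vartheta^t+\bar\rho^2),\qquad G^t=\alpha\cM^tZ+O(\bar\rho).
\end{equation}
Now \eqref{e:lin} gives $P_1H^t=O(\bar\rho^2)$, and \eqref{e:sweep} becomes
\[
P_0H^{t+1}=(I-\lambda\cV\cH)P_0H^t+O\big(\lambda(\vartheta^t+\bar\rho^2)\big).
\]
On $\ker J$, the map $\cV\cH$ is similar to $\cV^{1/2}\cH\cV^{1/2}$. By Lemmas \ref{l:growth} and \ref{l:struct}, $(I-\lambda\cV\cH)^t$ equals there a projection onto $\cT_0$ of norm at most $C$, plus $O(e^{-\lambda t/C})$. Summing the errors,
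\[
H^t=(I-\lambda\cV\cH)^tP_0H^0+O(\rho^{5/4})=O(\rho).
\]
One more sweep moves $H^t$ by $O(\lambda)$, so the bound $\|H^t\|\le\bar\rho$ persists up to $t_*$.

At that time $H^{t_*}=\Theta_0\Omega+O(\rho^{5/4})$, with $\Omega\in\mathfrak k$ and $\Omega=O(\rho)$. Since $\cH\cT_0=0$, \eqref{e:fast} gives $G^{t_*}=O(\rho^{5/4})$. After multiplying $\Theta_0,Z,\Theta_*$ by $\exp(\Omega)$, condition \eqref{e:start} holds again with $\alpha=0$. By induction, the estimates hold for all time.

\paragraph{Step 4: inactive pairs}
By \eqref{e:G} and Step 2, after each half-step $G=\bar G+O(\bar\rho)$, where $\bar G=O(1)$ is the image of $Z$ under a structured map in the sense of Lemma \ref{l:struct}. Lemma \ref{l:res} gives
\[
\cD_\Theta^*R(\Theta)=\cD_0^*J\cL^+(Z-\bar G)+O(\bar\rho).
\]
The leading term lies in $\cS$ by Lemma \ref{l:struct}. So every inactive vector of $\cD_\Theta^*R(\Theta)$ has norm below one, and the restricted update meets the optimality conditions of the unrestricted subproblem. That subproblem is strictly convex, because the fixed factor has full column rank. The two updates therefore coincide.

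It remains to start the induction. Take $H^0=0$, for which $G^0=Z+O(\epsilon)$. The first update of the algorithm fixes $U^{(0)}=U_0+O(\epsilon\lambda)$ in place of $U_0$. For bounded $V$, this changes the $V$-gradient of the loss, on all pairs, and its derivative by $O(\epsilon\lambda)$. The contraction in Step 2 and the check of inactive pairs still apply, and $s$ changes by $O(\epsilon)$. This is absorbed in \eqref{e:sweep}, as $\|G^0\|\ge1/2$. Later updates depend on $U^{(0)}$ only through $V^{(1)}$.

Thus every $\Theta^{(t)}$, $t\ge1$, lies in $\cS$, is within $\bar\rho$ of a reference, and has $G=O(1)$. Lemma \ref{l:res} completes the proof. \qed

\subsection{Proof of Proposition \ref{p:gauss}}

Scale the factors of module $k$ by $\sqrt s\,w_k$ and $\sqrt s/w_k$. Give its columns the profile with active entries $w_k\sqrt{sm_i}$ and $\sqrt{sn_j}/w_k$, where $w_k$ makes the two sums equal. Then $c^2\asymp sM$, $L\lesssim1$, $\gamma=1$ and $K_0=K\le2^{p+q}$, with constants depending on $p,q,b$. So $\epsilon$ is bounded below in terms of $p,q,b,\nu$.

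The singular values of an $h\times k$ standard Gaussian matrix, $k\le h$, lie in $\sqrt h\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds01}. Taking $t=\sqrt{M/C_1}$ in each group gives $\delta\le6/\sqrt{C_1}$. By \eqref{e:noise}, $\|E\|/c^2\lesssim1/C_1$. For large $C_1$, we get $\delta+\|E\|/c^2\le\epsilon^2$ with the $\epsilon$ of Proposition \ref{p:alg}. Then $\lambda=\epsilon c^3$ and $\tau=c^2/2$ satisfy both sets of hypotheses. \qed

\subsection{Proof of Proposition \ref{p:limits}}

\paragraph{Part 1}
Fix a rank-one module with singular value $c^2$ in block $(1,1)$. Under the null there is no other module. Under the alternative, block $(2,2)$ contains $c^2xy^\top$, where $x,y$ are independent and uniform on $\{\pm M^{-1/2}\}^M$. Let $x',y'$ be independent copies. The variables $x^\top x'$ and $y^\top y'$ are subgaussian with variance proxy $1/M$. The second moment of the likelihood ratio is therefore
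\[
\mathbb E\exp\Big\{\frac M4(x^\top x')(y^\top y')\Big\}\le\mathbb E\exp\Big\{\frac M{32}(x^\top x')^2\Big\}\le(15/16)^{-1/2}.
\]
The total variation distance is at most $\frac12\{(15/16)^{-1/2}-1\}^{1/2}<0.1$. One of the two error probabilities is thus at least $0.45$.

\paragraph{Part 2}
Let $a=(L-1)/3>2$. Give $u_1$ and $u_2$ the group norms $(1,0,a,2a)$ and $(0,1,2a,a)$, with correlation $2/a$ in group 3 and $-2/a$ in group 4. Then $u_1\perp u_2$. Let $v_1\perp v_2$ both have norm $L$. Assumption \ref{a} holds with $c=1$ and $\delta=2/a\le7/L$.

Suppose that minimizers with the correct modules exist along a sequence $\lambda\to0$. Comparing with exact factorizations shows that they are bounded, and that any limit point is an exact two-column factorization of $S$ with minimal penalty. Such a limit lies in $\cS$, so groups 1 and 2 force it to be a columnwise rescaling of $\Theta_*$. As $\Theta_*$ is balanced, it too has minimal penalty. But $(u_1-tu_2)v_1^\top+u_2(v_2+tv_1)^\top=S$, and for small $t>0$ this factorization has penalty
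\[
\cR(\Theta_*)+t-4t+2t+o(t)<\cR(\Theta_*).
\]
This is a contradiction. \qed

\subsection{Supporting lemmas}

Call a linear map \emph{structured} if it is obtained from $\cD_0$, $B_0$, $\cH$, $P_{\mathfrak g}$, $P_{\mathfrak k}$ and the projections onto the two halves of $\cS$ by linear combinations, products, adjoints, pseudo-inverses and limits. Maps on subspaces are extended by zero.

\begin{lemma}\label{l:struct}
A structured map with operator norm $x$ for Frobenius norms is $O(x)$. If it acts on $(m+n)\times r$ matrices, it sends $Z$ into $\cS$.
\end{lemma}

\begin{proof}
In each group $g$, complete the active $z_{gl}$ to an orthonormal basis. Label $z_{gl}$ by the class of $l$, and the other basis vectors by a symbol $\perp_g$. Label the indices in $[r]$ by their classes. This cuts matrices of sizes $(m+n)\times r$, $m\times n$ and $r\times r$ into at most $C$ blocks, according to group and label.

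After transposing where needed, blocks with the same unordered pair of labels belong to the same matrix space. Call this pair their \emph{type}. If both labels are the same class, split the block further into its diagonal, skew, and off-diagonal symmetric parts, and regard these as three types. The resulting pieces are orthogonal. The spectral norm of a matrix is within a factor $C$ of the largest spectral norm of its pieces.

Each generator forms every output piece as a scalar linear combination of input pieces of the same type. Indeed, the nonzero blocks of $\Theta_0$ and $R_0$ are multiples of the identity, and membership in $\cS$ or $\mathfrak g$ is decided blockwise. The Hessian of $\cR|_\cS$ sends $h_{gl}$ to $(I-z_{gl}z_{gl}^\top)h_{gl}/a_{gl}$, which deletes the diagonal pieces and rescales the rest.

So each generator is a direct sum over types of maps $M\otimes\mathrm{Id}$, with scalar matrices $M$ of size at most $C$. The listed operations preserve this form. The entries of each $M$ are at most $x$ in absolute value, which proves the first claim. For the second, $Z$ has only diagonal pieces, and all diagonal pieces lie in $\cS$.
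\end{proof}

\begin{lemma}\label{l:J}
$\ker J=B_0\mathfrak g$, and $\|P_1H\|_F\le C\|JH\|_F$ for $H\in\cS$.
\end{lemma}

\begin{proof}
Write $H_U=U_0X+U'$ and $H_V=V_0X'^\top+V'$, with $U_0^\top U'=0$ and $V_0^\top V'=0$. Then
\[
\|JH\|_F^2\ge\|X+X'\|_F^2+\|U'\|_F^2+\|V'\|_F^2 .
\]
If $i\in\mathcal A_k\setminus\mathcal A_l$, then $0=z_{ik}^\top h_{il}=a_{ik}X_{kl}+z_{ik}^\top u'_{il}$. By Bessel's inequality, the entries $X_{kl}$ with $\mathcal A_k\not\subseteq\mathcal A_l$ have sum of squares at most $\|U'\|_F^2$. Likewise, the $X'_{kl}$ with $\mathcal B_l\not\subseteq\mathcal B_k$ have sum of squares at most $\|V'\|_F^2$. Thus $\|X-P_{\mathfrak g}X\|_F\le3\|JH\|_F$, and so $\|H-B_0P_{\mathfrak g}X\|_F\le C\|JH\|_F$.
\end{proof}

The next lemma is a stable, grouped version of the variational formula of \citet{fan19}. It uses Rotfel'd's inequality \citep[see][]{th76}: if $\phi$ is concave and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then $\tr\phi(|A+B|)\le\tr\phi(|A|)+\tr\phi(|B|)$.

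\begin{lemma}\label{l:stab}
Partition $[r]$ into cells so that profiles in different cells are at least $1/C$ apart. Let $\cO$ consist of the $r\times d$ matrices, $d\ge r$, obtained from orthogonal matrices, block diagonal over cells, by adding zero columns and permuting columns. Let $\Theta=O(1)$ have $d$ columns, and let $\Delta=\pi(\Theta)-S_0$ have small spectral norm. For a suitable constant $C'$ of the same kind as $C$, put
\[
\zeta=\cR(\Theta)-\cR(\Theta_0)-\ip{R_1}\Delta+C'\|\Delta\|_F^2 .
\]
Then there are $Q\in\cO$ and diagonal matrices $A_g'$ with
\[
\|\Theta-\Theta_0Q\|_F^2+\sum_g\|A_gQ-QA'_g\|_F^2\le C\zeta .
\]
\end{lemma}

\begin{proof}
Let $T=Z_U^\top U$ and $W=Z_V^\top V$ have columns $t_l,w_l$, and put $s_l=\|t_l\|\|w_l\|$. The matrix $M=TW^\top=D^2+Z_U^\top\Delta Z_V$ has singular values in $[1/2,C]$. For $f(s)=s$ and $f(s)=\sqrt s$,
\begin{equation}\label{e:taylor}
\big|\tr f(|M|)-\tr f(D^2)-\tr\{f'(D^2)(M-D^2)\}\big|\le C\|\Delta\|_F^2 .
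\end{equation}
To see this, put $\varphi(x)=f(\sqrt x)$, $A=M^\top M$ and $B=D^4$. Expanding in the eigenbases of $A$ and $B$ bounds $|\tr\{\varphi(A)-\varphi(B)-\varphi'(B)(A-B)\}|$ by $\frac12\sup|\varphi''|\,\|A-B\|_F^2$. Substituting for $A-B$ gives \eqref{e:taylor}.

As $\cR(\Theta_0)=2\tr D$, we can choose $C'$ so that $\zeta\ge\zeta_0+\|\Delta\|_F^2$, where
\begin{align*}
\zeta_0=\cR(\Theta)-2\tr|M|^{1/2}={}&\sum_l\Big(\sum_i\|u_{il}\|-\|t_l\|\Big)+\sum_l\Big(\sum_j\|v_{jl}\|-\|w_l\|\Big)\\
&+\sum_l\big(\|t_l\|^{1/2}-\|w_l\|^{1/2}\big)^2+2\Big(\sum_l\sqrt{s_l}-\tr|M|^{1/2}\Big).
\end{align*}
Every bracket is nonnegative, the last by Rotfel'd's inequality. Write $A\approx B$ for $\|A-B\|_F^2\le C\zeta$. This relation is preserved under multiplication by $O(1)$ matrices.

\emph{Near-orthogonality of the fitted columns.} For a small $\kappa=1/C$, both $\sqrt s-\kappa s$ and $\sqrt s+\kappa s^2$ are concave and increasing on an interval $[0,C]$ containing all $s_l$ and $\sigma_k(M)$. Extend them by constants and apply Rotfel'd's inequality to $M=\sum_lt_lw_l^\top$. This gives
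\[
\sum_ls_l-\|M\|_*\le C\zeta,\qquad\|M\|_F^2-\sum_ls_l^2\le C\zeta .
\]
By the first bound and \eqref{e:taylor},
\[
\|T-W\|_F^2=\sum_l(\|t_l\|-\|w_l\|)^2+2\Big(\sum_ls_l-\tr M\Big)\le C\zeta .
\]
The left side of the second bound is the inner product of the off-diagonal parts of $T^\top T$ and $W^\top W$. Since $T^\top T\approx W^\top W$, both parts are $\approx0$. With $\Sigma=\diag(\|t_l\|)$, we have shown
\begin{equation}\label{e:orth}
W\approx T,\qquad TT^\top\approx D^2,\qquad T^\top T\approx\Sigma^2,\qquad D^2T\approx T\Sigma^2 .
\end{equation}

\emph{Matching the profiles.} Write $t_l=\|t_l\|y_l$ with $\|y_l\|=1$. Since $Z_i$ is a partial isometry,
\[
\|u_{il}-Z_iZ_i^\top u_{il}\|^2+\big\|Z_i^\top u_{il}-\|u_{il}\|y_l\big\|^2=2\|u_{il}\|\big(\|u_{il}\|-y_l^\top Z_i^\top u_{il}\big).
\]
The last brackets are nonnegative and add up to the first sum in $\zeta_0$. Let $\Gamma_i=\diag(\|u_{il}\|/\sum_{i'}\|u_{i'l}\|)_l$, with $0/0=0$. The same sum bounds the error of replacing $\|u_{il}\|y_l$ by $(\Gamma_i)_{ll}t_l$. Argue likewise for $V$, and use $W\approx T$. For every group $g$ we obtain
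\[
\Theta_g\approx Z_gZ_g^\top\Theta_g,\qquad Z_g^\top\Theta_g\approx T\Gamma_g .
\]
From $\pi(\Theta)\approx S_0$ we get $Z_g^\top\Theta_gW^\top\approx A_gD$ for row groups and $Z_g^\top\Theta_gT^\top\approx A_gD$ for column groups. So $T\Gamma_gT^\top\approx A_gD$ for all $g$. By \eqref{e:orth},
\[
D^2T\Gamma_g\approx T\Sigma^2\Gamma_g=T\Gamma_g\Sigma^2\approx T\Gamma_gT^\top T\approx A_gDT .
\]
Put $Q_0=D^{-1}T$. Then $T\Gamma_g\approx A_gQ_0$, and hence $\Theta\approx\Theta_0Q_0$.

Let $\bar\Sigma=\diag(\max\{\|t_l\|,1\})$. Reading the last relation of \eqref{e:orth} entrywise, with $D\succeq I$, gives $Q_0\approx T\bar\Sigma^{-1}$. With $A'_g=\bar\Sigma\Gamma_g$ and the diagonal matrix $\Psi=\Sigma^2\bar\Sigma^{-2}$,
\[
A_gQ_0\approx Q_0A'_g,\qquad Q_0Q_0^\top\approx I,\qquad Q_0^\top Q_0\approx\Psi .
\]

\emph{Rounding.} It remains to find $Q\in\cO$ with $Q\approx Q_0$. We have $\Psi^2\approx\Psi$, so $\Psi\approx P$ for a diagonal $0$--$1$ matrix $P$, and $Q_0\approx Q_0Q_0^\top Q_0\approx Q_0P$. Let $a'_l=((A'_g)_{ll})_g$. Then
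\[
\sum_{k,l}(Q_0)_{kl}^2\|a_k-a'_l\|^2\le C\zeta .
\]
Assign each column kept by $P$ to the cell of a profile nearest to $a'_l$. Profiles in other cells are at least $1/C$ from $a'_l$. So deleting the entries of each column outside its cell changes $Q_0P$ by $\approx0$.

What remains consists of blocks $Q_h=O(1)$ of sizes $r_h\times d_h$, one for each cell, with
\[
\sum_h\big(\|Q_hQ_h^\top-I\|_F^2+\|Q_h^\top Q_h-I\|_F^2\big)\le C\zeta .
\]
Comparing ranks gives $\sum_h|r_h-d_h|\le C\zeta$. Set surplus columns to zero and fill deficits with zero columns, which is possible because $d\ge r$. This costs at most $C\zeta$ in squared Frobenius norm and makes the blocks square. Finally replace each block by an orthogonal polar factor, which moves it by at most $\|Q_hQ_h^\top-I\|_F$.
\end{proof}

\begin{lemma}\label{l:growth}
Suppose $1/\gamma\le C$, and take the classes as cells. For $\Theta=\Theta_0+H$ as in Lemma \ref{l:stab},
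\[
\Lambda(H)\ge C^{-1}\min_{Q\in\cO}\|\Theta-\Theta_0Q\|_F^2-C\|\Delta\|_F^2 .
\]
Moreover $\cH\cT_0=0$, and $\ip H{\cH H}\ge\|H\|_F^2/C$ for all $H\in\ker J$ orthogonal to $\cT_0$.
\end{lemma}

\begin{proof}
Take $Q$ from Lemma \ref{l:stab}. Up to a column permutation, $\Theta_0Q$ is a reference with the same product, penalty and $R_1$. The inequality \eqref{e:kink} holds equally with $R_1$ in place of $R_0$. Applied at $\Theta_0Q$, it shows that the $d-r$ columns of $\Theta$ at which $Q$ vanishes have total penalty at most $C\zeta$. By the inequalities of Weyl and Rotfel'd, $\sum_{k>r}\sigma_k(\pi(\Theta))^{1/2}\le C\zeta$.

Let $S_r$ be a best rank-$r$ approximation of $\pi(\Theta)$. Since $\sigma_{r+1}(\pi(\Theta))\le\|\Delta\|$, we get $\|\pi(\Theta)-S_r\|_*\le C\|\Delta\|^{1/2}\zeta$. Let $\Pi_U,\Pi_V$ project onto the orthogonal complements of the column spaces of $U_0,V_0$. Then
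\[
\Pi_US_r\Pi_V=\Pi_U(S_r-S_0)S_r^+(S_r-S_0)\Pi_V .
\]
This has nuclear norm at most $8\|\Delta\|_F^2$, because $\|S_r^+\|\le2$ and $\|S_r-S_0\|_F\le2\|\Delta\|_F$. From $\cD_0^*(R_0-R_1)=0$ we have $R_0-R_1=\Pi_U(R_0-R_1)\Pi_V$. Hence
\[
|\ip{R_0-R_1}\Delta|\le C\|\Delta\|_F^2+\zeta/2 .
\]
So $\Lambda(H)\ge\zeta/2-C\|\Delta\|_F^2$, and the first claim follows from Lemma \ref{l:stab}.

For $\Omega\in\mathfrak k$, we have $\Phi(\Theta_0\exp(t\Omega)-\Theta_0)=0$ for all $t$, so $\cH\cT_0=0$. For the last claim, apply the first to $tH$ with $d=r$ and let $t\to0$. Here $\Delta=t^2\pi(H)$, and $\{\Theta_0Q:Q\in\cO\}$ is a compact manifold with tangent space $\cT_0$ at $\Theta_0$.
\end{proof}

\begin{lemma}\label{l:res}
Assume \eqref{e:rho}. Let $\Theta\in\cS$ satisfy $\Theta-\Theta_0=O(\rho)$, and put $w=1+\|G(\Theta)\|$. Then
\[
R(\Theta)=J\cL^+\{Z-G(\Theta)\}+O(\rho w).
\]
There is also $\Theta_\dagger=\Theta+O(\lambda w)$ with the support of $\Theta_*$ and $\pi(\Theta_\dagger)=S$.
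\end{lemma}

\begin{proof}
Let $\bar\Theta=(\Theta+\Theta_*)/2$. Since $P_1+\cK_{\bar\Theta}=I+O(\rho)$ on $\cS$, we can write
\[
\Theta_*-\Theta=\lambda x+B_{\bar\Theta}X,\qquad x=P_1x,\quad X\in\mathfrak g,\quad\lambda x=O(\rho),\quad X=O(\rho).
\]
As $\pi$ is quadratic, $S-\pi(\Theta)=J_{\bar\Theta}(\Theta_*-\Theta)=\lambda J_{\bar\Theta}x$. So $R(\Theta)=Jx+O(\rho(1+\|x\|))$. The definition of $G$ now gives $\cL x=Z-G(\Theta)+O(\rho(1+\|x\|))$. Applying $\cL^+$ shows that $x=O(w)$ and proves the first claim.

For the second, rearranging the decomposition gives
\begin{align*}
U_\dagger&:=U_*(I-X/2)(I+X/2)^{-1}=U+\lambda x_U(I+X/2)^{-1},\\
V_\dagger&:=V_*(I+X^\top/2)(I-X^\top/2)^{-1}=V+\lambda x_V(I-X^\top/2)^{-1}.
\end{align*}
Then $\pi(\Theta_\dagger)=S$, and $\Theta_\dagger\in\cS$ because $\mathfrak g$ is a unital algebra. Its active vectors are nonzero since $\Theta_\dagger=\Theta_0+O(\rho)$.
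\end{proof}

\begin{lemma}\label{l:wit}
Assume \eqref{e:rho}. Let $\cT=\ker J$, or let $\cT=\cT_0$ and $1/\gamma\le C$. For each $e_0\in\cT$ with $e_0=O(\rho)$, there is $e\in\cS$ with
\[
P_\cT e=e_0,\qquad e=O(\rho),\qquad G(\Theta_0+e)\in\cT,\qquad G(\Theta_0+e)=O(\rho).
\]
\end{lemma}

\begin{proof}
This is a Lyapunov--Schmidt reduction in the spectral norm. For $y\in\cS$, put $w=P_\cT y$, $e=e_0+y-w$ and $\Theta=\Theta_0+e$. Define $\Psi(y)=(\lambda P_1+\cK_\Theta^*)\{G(\Theta)-w\}$. The maps $P_1$ and $\cK_\Theta^*$ have orthogonal ranges and an invertible sum. So $\Psi(y)=0$ implies $G(\Theta)=w$.

By \eqref{e:gauge},
\[
\Psi(y)=P_1\big[J_\Theta^*\{\pi(\Theta)-Y\}+\lambda\nabla\cR(\Theta)-\lambda w\big]+\cK_\Theta^*\{\Phi(e)-w\},
\]
which involves no division by $\lambda$. Hence $\Psi(0)=O(\rho)$, and on the ball $\|y\|\le\sqrt\rho$ the derivative of $\Psi$ is $\Psi_0+O(\sqrt\rho)$, where
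\[
\Psi_0y=\cL y+P_0\cH(y-w)-w .
\]
The map $\Psi_0$ is block triangular. Its $P_1$-component determines $P_1y$ by Lemma \ref{l:J}. Its component in $\ker J\cap\cT^\perp$, if that space is nonzero, then determines the corresponding part of $y$ by Lemma \ref{l:growth}. Its $\cT$-component finally determines $w$. Each stage loses at most a factor $C$ in Frobenius norm, so $\Psi_0^{-1}=O(1)$ by Lemma \ref{l:struct}.

Therefore $y\mapsto y-\Psi_0^{-1}\Psi(y)$ maps the ball into itself with Lipschitz constant at most $1/2$. Its fixed point is $O(\rho)$ and gives the required $e$.
\end{proof}

\end{document}
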